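# The Synthesis–Sequencing Channel at All Noise Levels and under Heavy-Tailed Sequencing Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goyal, Pearson, Ribeiro and Kas Hanna determined the capacity of the synthesis–sequencing channel for DNA storage with binary symmetric errors. They assumed three inequalities involving the noise levels and the strand length, and finite-mean coverage at both stages. We keep the finite mean of the synthesis coverage and remove the three inequalities, allowing any strand length $\beta\log M$ with $\beta>1$ for $M$ strands. When the sequencing coverage has finite mean, we give a single-letter capacity formula for arbitrary discrete memoryless noise at both stages. For symmetric noise, which includes the binary and quaternary symmetric channels, we also determine the capacity when the sequencing coverage has infinite mean and tail $n^{-\alpha+o(1)}$, $0<\alpha<1$. The tail enters through the order-$\alpha$ Rényi entropy of the sequencing noise. It causes no further loss when this entropy is at most $1-1/\beta$, and otherwise it can reduce the capacity to zero. A strong converse holds in both settings.

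## I. Introduction

A DNA archive holds a message in many short strands. The reader receives noisy copies of these strands in no particular order, and the number of copies can vary widely from one strand to another [2]. Errors made during synthesis are shared by all reads of a molecule, while errors made during sequencing affect one read each.

Most capacity results concern a one-stage model, in which $M$ strands of length $\beta\log M$ are sampled and every read is corrupted independently. Heckel, Shomorony, Ramchandran and Tse solved the noiseless case [3]. Shomorony and Heckel [4] and Lenz, Siegel, Wachter-Zeh and Yaakobi [5] found the capacity for sufficiently small noise. Weinberger and Merhav [6] studied general memoryless channels. Recently, Liu and Raviv [7] proved that if every strand is read exactly once through a binary symmetric channel (BSC) with parameter $p$, then the capacity is $[1-h(p)-1/\beta]^+$ at every noise level.

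Goyal, Pearson, Ribeiro and Kas Hanna [1] introduced the two-stage *synthesis–sequencing channel*. Take BSCs with parameters $p_{\rm syn}$ and $p_{\rm seq}$, and put $p_{\rm eff}=p_{\rm syn}+p_{\rm seq}-2p_{\rm syn}p_{\rm seq}$. They proved that the capacity equals the capacity without shuffling, less $1/\beta$ for each strand that is read. Their theorem needs finite-mean coverage at both stages and

$$
p_{\rm eff}<\tfrac14,\qquad h(2p_{\rm eff})<1-\tfrac2\beta,\qquad p_{\rm seq}<p_{\rm eff}(1-p_{\rm eff}). \tag{1}
$$

Under these conditions the reads can be sorted, first by strand and then by molecule.

We extend this theorem in two directions. In both, $\beta>1$ is arbitrary and the synthesis coverage has finite mean.

First, for finite-mean sequencing coverage, we remove (1) and allow arbitrary discrete memoryless channels (DMCs). The formula of [1] is replaced by a minimum over ways of grouping the molecules of a strand.

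Second, for symmetric noise, we determine the capacity when the sequencing coverage has a power-law tail with infinite mean. This is an idealization of extreme amplification bias, in which a vanishing fraction of the molecules produces almost all of the reads. Rare, very noisy reads of those molecules then form a background that can hide the reads of ordinary molecules. We find the exact cost of this background and show that no code can avoid it. We know of no earlier capacity formula in which this effect appears, even for the one-stage model.

We do not determine the capacity in general when the synthesis coverage has infinite mean, or when a heavy sequencing tail is combined with non-symmetric noise.

## II. Channel Model

The input alphabet $\Sigma$ has size $a\ge2$, and all logarithms and entropies are to base $a$. Fix $\beta>1$, and put $b=1/\beta$ and $L=\lceil\beta\log M\rceil$. Thus $a^{bL-1}\le M\le a^{bL}$.

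A codeword consists of $M$ *strands* $x_1,\dots,x_M\in\Sigma^L$. Strand $i$ yields $Q_{1,i}\sim Q_{\rm syn}$ *molecules* $Z_{i,j}$, each obtained by passing $x_i$ through a DMC $U$. Molecule $Z_{i,j}$ yields $Q_{2,i,j}\sim Q_{\rm seq}$ *reads*, each obtained by passing it through a DMC $W$. The counts are finite, all counts and channel uses are independent, and all alphabets are finite. The output is the multiset of all reads.

We write $V$ for the channel from a strand to one of its reads. The letters $U,W,V$ also denote the $L$-fold products.

### A. Notation

The *profile* of a strand is its vector of counts $q=(q_1,(q_{2,1},\dots,q_{2,q_1}))$. We write $\mathbf Q$ for a random profile and $\mathbf Q_i$ for the profile of strand $i$. Given $q$, let $\Omega$ be the set of read positions and $\Omega_j\subseteq\Omega$ the positions belonging to molecule $j$. For a set $G$ of molecules, put $\Omega_G=\bigcup_{j\in G}\Omega_j$.

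For a distribution $P$ on $\Sigma$, let $X\sim P$ and let $(Y_r)_{r\in\Omega}$ be the read letters produced from the single letter $X$ under profile $q$. For $B\subseteq\Omega$ put $Y_B=(Y_r)_{r\in B}$. We write $Y$ for one read letter and $P_Z$ for the law of one molecule letter. Two properties will be used throughout:

- different molecules, together with their reads, are independent given $X$;
- permuting the reads of one molecule preserves the joint law.

We say that the noise is *symmetric* if all alphabets equal an abelian group $\Sigma$, the channel $U$ adds noise with an arbitrary fixed law, and $W$ is the $a$-ary symmetric channel with error probability $p_{\rm seq}\le1-1/a$. In that case $P_{\rm u}$ denotes the uniform distribution, and

$$
h_\alpha=\frac1{1-\alpha}\log\Big((1-p_{\rm seq})^\alpha+(a-1)\Big(\frac{p_{\rm seq}}{a-1}\Big)^{\alpha}\Big)
$$

is the Rényi entropy of the sequencing noise. We let $h_1$ be its Shannon entropy. The binary entropy function is $h(\cdot)$.

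**Definition 1.** The law $Q_{\rm seq}$ has *tail exponent* $\alpha\in(0,1)$ if $\Pr(Q_{\rm seq}\ge n)=n^{-\alpha+o(1)}$. It has *tail exponent* $1$ if $\mathbb E Q_{\rm seq}^s<\infty$ for all $s\in(0,1)$.

In particular, every law with finite mean has tail exponent $1$.

### B. Capacity

A code of rate $R$ has $\lceil a^{MLR}\rceil$ messages. The capacity $C$ is the supremum of the rates at which the average error probability can be made to tend to $0$ as $M\to\infty$. A number $C^*$ is a *strong converse bound* if, for every $R>C^*$, the average error probability of every sequence of codes of rate $R$ tends to $1$.

## III. Main Result and Its Consequences

For $0<s\le1$ and $0<\alpha\le1$, define

$$
\phi_s(P)=-\frac1s\Big(b+\mathbb E\log\sum_zP_Z(z)W(Y|z)^s\Big),\qquad 
\gamma_\alpha(P)=\min\{\phi_1(P),\phi_\alpha(P)\}.
$$

Note that $\gamma_1(P)=\phi_1(P)=H(Y)-b$. For symmetric noise we have $\phi_s(P_{\rm u})=(1-b-(1-s)h_s)/s$, and hence

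$$
\gamma_\alpha(P_{\rm u})=1-b-\frac{1-\alpha}{\alpha}\,\big[h_\alpha-(1-b)\big]^+. \tag{2}
$$

A *grouping* of a profile $q$ is a pair $(D,\mathcal G)$. Here $D$ is a subset of the molecules that have at least one read, and $\mathcal G$ is a partition of the other molecules that have at least one read. Define

$$
F_\alpha(P,q)=\min_{(D,\mathcal G)}\Big\{\sum_{G\in\mathcal G}\big[I(X;Y_{\Omega_G})-b\big]^+ +\sum_{j\in D}\big[q_{2,j}\,\gamma_\alpha(P)-H(Y_{\Omega_j}|X)\big]^+\Big\}. \tag{3}
$$

Taking a single group shows that $0\le F_\alpha\le1$.

Informally, a group $G$ is observed as a unit and pays the indexing cost $b$ once. The reads of a molecule in $D$ are observed separately, and each takes $\gamma_\alpha L$ symbols to describe. A heavy tail lowers this cost, because a read can then be described as part of the background.

**Theorem 1 (Converse bound).** Let $\beta>1$, and let $Q_{\rm syn}$ be arbitrary.

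**(a)** For all $U$, $W$ and $Q_{\rm seq}$, the number $\max_P\mathbb E F_1(P,\mathbf Q)$ is a strong converse bound.

**(b)** Suppose that the noise is symmetric. Suppose also that either $\alpha=1$, or $0<\alpha<1$ and $\Pr(Q_{\rm seq}\ge n)\ge n^{-\alpha-o(1)}$. Then $\mathbb E F_\alpha(P_{\rm u},\mathbf Q)$ is a strong converse bound.

**Theorem 2 (Achievability bound).** Let $\beta>1$ and $0<\alpha\le1$. Suppose that $\mathbb EQ_{\rm syn}<\infty$ and that $\mathbb EQ_{\rm seq}^s<\infty$ for all $s\in(0,\alpha)$. Then $C\ge\mathbb EF_\alpha(P,\mathbf Q)$ for all $U$, $W$ and $P$.

These are proved in Sections IV and V. Together they give our main result.

**Theorem 3 (Capacity).** Let $\beta>1$ and $\mathbb EQ_{\rm syn}<\infty$, and let $Q_{\rm seq}$ have tail exponent $\alpha\in(0,1]$. Then

$$
C=\begin{cases}\max_P\mathbb EF_1(P,\mathbf Q)&\text{for arbitrary DMCs, if }\alpha=1,\\[2pt] \mathbb EF_\alpha(P_{\rm u},\mathbf Q)&\text{for symmetric noise and every }\alpha\in(0,1].\end{cases}
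$$

In both cases $C$ is a strong converse bound.

The next two corollaries, proved in Section VI, assume the hypotheses of Theorem 3 and BSCs with $p_{\rm syn},p_{\rm seq}\le1/2$. Let

$$
C_0=\mathbb E\big[(I(X;Y_\Omega)-b)\mathbf 1\{\Omega\neq\emptyset\}\big],\qquad X\sim P_{\rm u},
$$

where the expectation is over the profile. This is the expression obtained in [1].

**Corollary 1.** We have $C=C_0$ whenever

$$
h\big(2p_{\rm eff}(1-p_{\rm eff})\big)\le1-b\qquad\text{and}\qquad h_\alpha\le1-b. \tag{4}
$$

Conversely, suppose that $h(p_{\rm eff})<1-b$ and that $\Pr(Q_{\rm syn}=1)$, $\Pr(Q_{\rm syn}=2)$ and $\Pr(Q_{\rm seq}=1)$ are positive. If (4) fails, then $C<C_0$.

For $\alpha=1$, the second inequality in (4) follows from the first, and the first follows from (1). Consider the example of [1], with Poisson coverage and $p_{\rm eff}=0.2$. There (1) requires $\beta>68.8$ and excludes small values of $p_{\rm syn}$. Corollary 1 requires only $\beta\ge10.46$, for any division of the errors between the two stages.

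**Corollary 2.** Suppose that $\Pr(Q_{\rm syn}\ge1)>0$ and that $Q_{\rm seq}$ has unbounded support. Then $C>0$ if and only if

$$
h(p_{\rm syn})<1-b\qquad\text{and}\qquad \alpha\, h(p_{\rm seq})+(1-\alpha)h_\alpha<1-b .
$$

To see the effect of the tail, take $\beta=2$, $p_{\rm syn}=0.005$ and $p_{\rm seq}=0.05$. Then $C=C_0$ for $\alpha\ge0.54$, whereas $C=0$ for $\alpha\le0.36$.

Corollary 2 also shows that shared errors can be less harmful than independent ones. Take Poisson coverage, $\beta=3$ and $p_{\rm eff}=0.2$. The capacity is zero for $(p_{\rm syn},p_{\rm seq})=(0,0.2)$ and positive for $(0.1,0.125)$.

**Remark.** The one-stage model is the case $Q_{\rm syn}=1$ with $U$ noiseless. For a BSC and exactly one read per strand, Theorem 3 recovers the capacity found in [7]. Theorem 5 in the arXiv version of [6] states the one-stage analogue of $C_0$ as a lower bound for every $\beta$. That bound needs a restriction. If $0<1-h(p_{\rm seq})<b$, it is positive at large coverage depth, whereas Theorem 1 gives capacity zero. (The multinomial sampling of [6] can be simulated from Poisson sampling by discarding reads.) We do not use that bound.

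## IV. Converse Bound

A genie will repackage the reads into labelled *pieces* and add a small amount of side information. We then compare the law of the pieces with a Poisson process whose intensity depends only on the side information. The last step is the usual change of measure, as in [9].

An arbitrary codeword causes two difficulties.

First, its strands may be close to each other, so that the reads of one strand can be explained by many others. The genie keeps such reads together, and we predict them from a small sample of the strands. This is a soft-covering argument in the sense of [10].

Second, the codeword may be designed so that the background misses the reads of ordinary molecules. We show that these reads must then lie in a small set with a short description. For this we adapt the container algorithm of Kleitman and Winston [11], which has been used to count error-correcting codes [12].

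### A. Proof of the converse bound

In part (a), put $\alpha=1$ and let $P_x$ be the type of $x\in\Sigma^L$. In part (b), put $P_x=P_{\rm u}$ for all $x$. We drop the subscript $\alpha$ from $F$ and $\gamma$, and write $C^*$ for the claimed bound. Thus $\mathbb EF(P_x,\mathbf Q)\le C^*$ for every $x$.

The *heavy case* is part (b) with $\gamma(P_{\rm u})<1-b$. Outside this case, $\gamma(P)=H(Y)-b$. We may assume $\Pr(Q_{\rm syn}\ge1)>0$, since otherwise there is no output.

Fix $\delta>0$. Call a profile, or a strand with that profile, *small* if $q_1\le K$ and $|\Omega|\le K$. Choose $K\ge1$ so that $\mathbf Q$ is small with probability at least $1-\delta$, and put $\varepsilon=\delta/K$. Fix a message $w$ with codeword $(x_1,\dots,x_M)$. All asymptotic estimates below are for fixed $\delta$ and $K$, and are uniform in the codeword.

**Blocks.** Consider a pair $\tau=(P,q)$, where $P=P_x$ for some $x\in\Sigma^L$ and $q$ is small. Fix a grouping $(D,\mathcal G)$ attaining $F(\tau)$. The *blocks* of $\tau$ are the sets $\Omega_G$ for $G\in\mathcal G$, and the singletons contained in $\Omega_j$ for $j\in D$. They partition $\Omega$. Put

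$$
\begin{aligned}
c_B&=H(Y_B)-b,& t_B&=\min\{c_B,\ H(Y_B|X)\}&&\text{if }B=\Omega_G,\\
c_B&=\gamma(P),& t_B&=\min\{c_B,\ H(Y_{\Omega_j}|X)/q_{2,j}\}&&\text{if }B\subseteq\Omega_j,\ j\in D.
\end{aligned}
$$

Then, for every union of blocks $J$,

$$
t_B\le c_B,\qquad \sum_B(c_B-t_B)=F(\tau),\qquad \sum_{B\subseteq J}t_B\le H(Y_J|X). \tag{5}
$$

The last inequality uses the conditional independence of the molecules. It also uses the fact that the conditional entropy of $k$ reads of one molecule is concave in $k$, which follows from exchangeability.

**Typical reads.** For $J\subseteq\Omega$, let $V_J(y_J|x)$ be the law of the reads in positions $J$ of a strand $x$. Let $P_J$ be the $L$-fold product of the law of $Y_J$. The reads of a small strand $x$ are *typical* if, with $P=P_x$, every nonempty $J\subseteq\Omega$ satisfies

$$
V_J(y_J|x)\le a^{-L(H(Y_J|X)-\varepsilon)},\qquad P_J(y_J)\ge a^{-L(H(Y_J)+\varepsilon)}. \tag{6}
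$$

This has probability $1-o(1)$ by Chebyshev's inequality. Indeed, the logarithm of each left side is a sum of $L$ independent terms of size $O(\log L)$. The means are $-LH(Y_J|X)$ and $-LH(Y_J)$, by the definition of the type in part (a) and by translation invariance in part (b).

Let $\tilde V_J(y_J|x)$ equal $V_J(y_J|x)$ when the first inequality in (6) holds, and $0$ otherwise.

**Pieces.** A *piece* is a triple $v=(\tau,J,y)$, where $\tau=(P,q)$, the set $J$ is a nonempty union of blocks of $\tau$, and $y$ is a tuple of reads indexed by $J$. Its *label* is $(\tau,J)$. The number of labels is $n_{\rm lab}=L^{O(1)}$, and the number of pieces is $a^{O(L)}$. For $\mathcal I\subseteq[M]$, define

$$
\kappa_{\mathcal I}(v)=\sum_{i\in\mathcal I:\,P_{x_i}=P}\tilde V_J(y|x_i),\qquad \kappa=\kappa_{[M]},
$$

$$
\mu(v)=\prod_{\text{blocks }B\subseteq J}a^{-L(t_B-2\varepsilon)},\qquad \lambda^*=\max\{\kappa,\mu\}.
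$$

Call $v$ *crowded* if $\kappa(v)>\mu(v)$.

**Claim 1.** For large $M$, there is a set $\mathcal I_1\subseteq[M]$ with $|\mathcal I_1|\le2M/L$ such that $\kappa_{\mathcal I_1}(v)\ge\kappa(v)/(2L)$ for every crowded piece $v$.

**Sources.** The following notions are used only in the heavy case. Otherwise there are no sources, and the sets $\mathcal I_2$ and $\Gamma$ below are empty.

In the heavy case $h_\alpha>1-b>0$. Hence the smallest single-letter transition probability $W_{\min}$ of $W$ is positive. Put

$$
\theta=a^{-L(\gamma+\varepsilon)},\qquad \ell_{\max}=\max\{L^2,\lceil\theta W_{\min}^{-L}\rceil\}=a^{O(L)}.
$$

Strand $i$ is a *source* if it has a first molecule and that molecule has at least $L^2$ reads. For large $M$, a source is not small. Its *level* is $\ell_i=\min\{Q_{2,i,1},\ell_{\max}\}$. It *covers* $y\in\Sigma^L$ if $\ell_iW(y|Z_{i,1})\ge\theta$.

Let $\psi(y|x)$ be the probability that a strand with content $x$ is a source that covers $y$. For a distribution $\nu$ on $\Sigma^L$, write $\nu\psi(y)=\sum_x\nu(x)\psi(y|x)$, and define $\nu U$ and $\nu V$ in the same way.

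**Claim 2.** In the heavy case, for large $M$ and every $\nu$, the set

$$
E=\{y:\ \nu V(y)<\theta/M\ \text{ and }\ \nu\psi(y)<L^2/M\}
$$

has $\nu V$-probability at most $1/(3L)$.

This inequality drives the container algorithm, which gives the next claim.

**Claim 3.** In the heavy case there are sets $\mathcal I_2\subseteq[M]$ and $\Gamma\subseteq\Sigma^L$ with $|\mathcal I_2|=O(M/L)$ and $|\Gamma|=O(LM/\theta)$, such that $\Gamma$ is determined by the multiset $(x_j)_{j\in\mathcal I_2}$ and

$$
\sum_{y\notin\Gamma}V(y|x_i)\prod_{j\in\mathcal I_2}\big(1-\psi(y|x_j)\big)\le\frac1L\qquad\text{for all }i\notin\mathcal I_2 .
$$

Call a small strand *good* if its reads are typical and, in the heavy case, each of its reads lies in $\Gamma$ or is covered by a source. The other small strands are *bad*.

Distinct strands are processed independently. So Claim 3 shows that a given read of a strand $i\notin\mathcal I_2$ is both outside $\Gamma$ and uncovered with probability at most $1/L$. The expected number of bad strands is therefore $o(M)$. The expected number of sources is also $o(M)$.

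**The genie.** For a small strand put $\tau_i=(P_{x_i},\mathbf Q_i)$.

Suppose strand $i$ is good and has reads $y_\Omega$. Among the partitions of $\Omega$ into unions of blocks, the genie chooses one that maximizes $\prod_J\lambda^*(\tau_i,J,y_J)$. Among the maximizers it takes one with the most parts, breaking further ties by a fixed rule. The strand then *emits* the set $e_i$ of pieces $(\tau_i,J,y_J)$. All other strands emit the empty set.

An emitted set $e$ has two properties.

- **(P1)** Every piece in $e$ is crowded or consists of one block. Otherwise, splitting that piece into its blocks would add parts without decreasing the product.
- **(P2)** If $v'$ is the piece obtained by merging a nonempty subset $e'\subseteq e$, then $\kappa(v')\le\prod_{v\in e'}\lambda^*(v)$. Otherwise, merging would increase the product.

Next, regard each molecule as having an infinite sequence of independent reads, of which the channel outputs an initial segment. For each source, draw independently $N_i\sim\mathrm{Poisson}(\ell_i/2)$ and take the first $N_i$ reads of $Z_{i,1}$. Turn each of these reads into a piece by giving it an independent, uniformly chosen label with $|J|=1$. Such labels exist, because the profile with one molecule and one read is small. These pieces form the *background*.

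Let $\mathbf m(v)$ be the total number of copies of $v$ among the emitted pieces and the background.

Let $S_0$ record the following:

- which strands are small, and their profiles;
- the content $x_i$ of each strand that is not small;
- which strands are sources, and $(Z_{i,1},\ell_i)$ for each source;
- the multisets $(x_i)_{i\in\mathcal I_1}$ and $(x_i)_{i\in\mathcal I_2}$.

The full side information $S$ consists of $S_0$, the numbers $N_i$, and the list of bad strands together with their reads.

Suppose that $N_i\le\ell_i$ for all sources. Then the channel output consists of the reads in $\mathbf m$, the reads of the bad strands, and the remaining reads of the strands that are not small. Given $(w,S,\mathbf m)$, the law of these remaining reads depends only on $S$. Indeed, $S$ records the contents of these strands and everything that the construction uses about them, except for the background reads. The background reads are independent of the remaining reads given $S$. Hence the output can be simulated from $(S,\mathbf m)$ without knowledge of $w$.

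**Comparison with a Poisson process.** Condition on $w$ and $S_0$. The sets $e_i$ are then independent of each other and of the background. The background counts are independent Poisson variables, with means $\Lambda(v)$ determined by $S_0$. If $v=(\tau,J,y)$ has $|J|=1$ and $y$ is covered, then $\Lambda(v)\ge\theta/(2n_{\rm lab})$. Define

$$
\lambda(v)=\Lambda(v)+\frac{M}{n_{\rm lab}}P_J(y)+\kappa_{\mathcal I_1}(v)+\frac{\theta}{Ln_{\rm lab}}\mathbf 1\{|J|=1,\ y\in\Gamma\}, \tag{7}
$$

where the last term is omitted outside the heavy case. The function $\lambda$ depends only on $S_0$, and

$$
\sum_v\big(\lambda(v)-\Lambda(v)\big)=O(M). \tag{8}
$$

Put $\lambda^+=\max\{\lambda,\lambda^*\}$. Let $p_i(e)$ be the conditional probability that strand $i$ emits $e$.

**Claim 4.** For large $M$, if strand $i$ is small and $p_i(e)>0$, then $\lambda>0$ on $e$ and

$$
\prod_{v\in e}\frac{\lambda^+(v)}{\lambda(v)}\le a^{L(F(\tau_i)+4\delta)} .
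$$

Let $\mathrm{Poi}_\lambda$ be the joint law of independent Poisson counts with means $\lambda(v)$. For a small strand $i$ and a count function $m$, put

$$
\xi_i(m)=\sum_ep_i(e)\prod_{v\in e}\frac{m(v)}{\lambda^+(v)} .
$$

**Claim 5.** We have $\mathbb E[\xi_i(\mathbf m)\mid w,S_0]\le(K+1)^K$. Moreover, for every $m$,

$$
\Pr(\mathbf m=m\mid w,S_0)\le\exp(O(M))\,\mathrm{Poi}_\lambda(m)\prod_{i\text{ small}}a^{L(F(\tau_i)+4\delta)}\xi_i(m).
$$

**Conclusion.** Let $\mathcal E$ be the event that all of the following hold, where $\eta_M\to0$ sufficiently slowly:

1. At most $2\delta M$ strands are not small, and at most $\eta_MM$ strands are sources or bad.
2. Every source has $N_i\le\ell_i$.
3. $\sum_{i\text{ small}}F(\tau_i)\le M(C^*+\delta)$.
4. $\sum_{i\text{ small}}\xi_i(\mathbf m)\le LM$.

This event is determined by $(w,S,\mathbf m)$, and $\Pr(\mathcal E\mid w)=1-o(1)$. Items 1 and 3 follow from the inequalities of Hoeffding and Markov. Item 2 follows from a Poisson tail bound and a union bound, since $\ell_i\ge L^2$. Item 4 follows from Claim 5 and Markov's inequality.

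Under items 1 and 2, the side information lies in a set $\mathcal S$ of size $a^{2\delta ML+o(ML)}$ that does not depend on $w$. Under item 4, the arithmetic–geometric mean inequality gives $\prod_i\xi_i\le(L+1)^M=a^{o(ML)}$. Claim 5 therefore yields

$$
\Pr(\mathcal E,\ S=\sigma,\ \mathbf m=m\mid w)\le a^{ML(C^*+5\delta)+o(ML)}\,\mathrm{Poi}_{\lambda_\sigma}(m)
$$

for $\sigma\in\mathcal S$, where $\lambda_\sigma$ is the intensity (7) determined by $\sigma$.

Let $d(w|\sigma,m)$ be the probability that the decoder returns $w$ on the output simulated from $(\sigma,m)$. Then $\sum_wd(w|\sigma,m)\le1$. The average probability of correct decoding is at most

$$
o(1)+a^{-MLR}\,a^{ML(C^*+5\delta)+o(ML)}\sum_{\sigma\in\mathcal S}\sum_m\mathrm{Poi}_{\lambda_\sigma}(m)\sum_wd(w|\sigma,m)
\le o(1)+a^{-ML(R-C^*-7\delta)+o(ML)} .
$$

For $R>C^*$, this tends to $0$ once $\delta$ is chosen small enough. This proves Theorem 1. ∎

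### B. Proofs of intermediate claims

**Proof of Claim 1.** Put each index in $\mathcal I_1$ independently with probability $1/L$. By (5), each summand of $\kappa(v)$ is at most $a^{-\varepsilon L}\mu(v)$. For a crowded piece, this is at most $a^{-\varepsilon L}\kappa(v)$. The Chernoff bound then gives

$$
\Pr\big(\kappa_{\mathcal I_1}(v)<\kappa(v)/(2L)\big)\le\exp\big(-a^{\varepsilon L}/(8L)\big).
$$

There are only $a^{O(L)}$ pieces, and $|\mathcal I_1|\le2M/L$ holds with probability at least $1/2$. So a suitable set exists. ∎

**Proof of Claim 2.** Put $g=\nu V$. By the choice of $\ell_{\max}$,

$$
\psi(y|x)=\Pr(Q_{\rm syn}\ge1)\sum_zU(z|x)\Pr\big(Q_{\rm seq}\ge\max\{L^2,\theta/W(y|z)\}\big).
$$

The thresholds in this sum are at most $a^{O(L)}$. The tail hypothesis therefore bounds the last probability below by $a^{-o(L)}\min\{1,(W(y|z)/\theta)^\alpha\}$, uniformly in $y$ and $z$. Since $t^\alpha\le\min\{1,t^\alpha\}+t$ for $t\ge0$, every $y\in E$ satisfies

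$$
\sum_z\nu U(z)\Big(\frac{W(y|z)}\theta\Big)^\alpha\le a^{o(L)}\nu\psi(y)+\frac{g(y)}\theta\le\frac{a^{o(L)}}M. \tag{9}
$$

Let $T_\rho$ be the channel on $\Sigma^L$ that independently keeps each letter with probability $\rho$ and otherwise replaces it by a uniform letter. Its matrix is symmetric and stochastic, and $T_\rho T_{\rho'}=T_{\rho\rho'}$. We have $W=T_\rho$ for some $\rho\in[0,1)$.

Raising the single-letter transition probabilities to the power $\alpha$ moves the ratio of the diagonal to the off-diagonal entries towards $1$. Thus

$$
W(y|z)^\alpha=a^{(1-\alpha)h_\alpha L}\,T_{\rho'}(y|z)\qquad\text{for some }0\le\rho'\le\rho .
$$

Put $T=T_{\sqrt{\rho'/\rho}}$, or $T=T_0$ if $\rho=0$. Then $T_{\rho'}=T^2W$. In the heavy case $\alpha\gamma=1-b-(1-\alpha)h_\alpha$, so the left side of (9) equals $a^{L(1-b+\alpha\varepsilon)}(T^2g)(y)$. It follows that

$$
(T^2g)(y)\le a^{-L(1+\alpha\varepsilon)+o(L)}\qquad(y\in E).
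$$

Let $g_E=g\mathbf 1_E$. The entries of $Tg_E$ sum to $g(E)$. By the Cauchy–Schwarz inequality and the nonnegativity of the entries of $T$,

$$
g(E)^2a^{-L}\le\|Tg_E\|_2^2=\langle g_E,T^2g_E\rangle\le\langle g_E,T^2g\rangle\le g(E)\,a^{-L(1+\alpha\varepsilon)+o(L)} .
$$

Hence $g(E)\le a^{-\alpha\varepsilon L+o(L)}\le1/(3L)$ for large $M$. ∎

**Proof of Claim 3.** We run an algorithm that maintains a set of candidates $\mathcal X\subseteq\Sigma^L$. Initially $\mathcal X=\Sigma^L$ and $\mathcal I_2=\Gamma=\emptyset$. At any time, put

$$
u(y)=\mathbf 1\{y\notin\Gamma\}\prod_{j\in\mathcal I_2}(1-\psi(y|x_j)),\qquad f(x)=\sum_yV(y|x)u(y),\qquad\Phi=\sum_{x\in\mathcal X}f(x).
$$

Each round begins by deleting from $\mathcal X$ every $x$ with $f(x)\le1/L$. If $\mathcal X$ is now empty, the algorithm stops. Otherwise let $\nu$ be uniform on $\mathcal X$ and put $g=\nu V$. Then

$$
\sum_yg(y)u(y)=\Phi/|\mathcal X|>1/L .
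$$

By Claim 2, the set $E$ contributes at most a third of this sum. So at least a third comes from $E_1=\{y:g(y)\ge\theta/M\}$, or at least a third comes from $E_2=\{y:\nu\psi(y)\ge L^2/M\}$.

*Case 1: $E_1$ contributes at least a third.* Add $E_1$ to $\Gamma$. This adds at most $M/\theta$ elements and multiplies $\Phi$ by at most $2/3$.

*Case 2: otherwise.* Averaging over $x'\sim\nu$ shows that some $x'\in\mathcal X$ satisfies

$$
\sum_yg(y)u(y)\psi(y|x')\ge\frac{L^2}{3M}\sum_yg(y)u(y).
$$

Take the lexicographically first such $x'$, and ask whether $x_j=x'$ for some $j\notin\mathcal I_2$. If so, add one such $j$ to $\mathcal I_2$. This multiplies $\Phi$ by at most $1-L^2/(3M)$. If not, delete $x'$ from $\mathcal X$.

The potential $\Phi$ starts at $a^L$ and never increases. It exceeds $1/L$ whenever either case is reached. So Case 1 occurs $O(L)$ times, and $O(M/L)$ indices are added to $\mathcal I_2$. Every other round deletes a candidate, so the algorithm terminates with the stated size bounds.

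The codeword affects the run only through the answers to the questions. A question about $x'$ is answered positively exactly when the number of earlier positive answers for $x'$ is less than its multiplicity in the final multiset $(x_j)_{j\in\mathcal I_2}$. This multiset therefore determines the run, and hence $\Gamma$.

Finally, let $i\notin\mathcal I_2$. The string $x_i$ cannot have been deleted after a negative answer. So it was deleted at a time when $f(x_i)\le1/L$. Since $f$ never increases, the claim follows. ∎

**Proof of Claim 4.** Let $v=(\tau_i,J,y)\in e$. If $v$ is crowded, then Claim 1 and (7) give $\lambda^+(v)/\lambda(v)\le2L$.

Otherwise $J$ is a single block $B$ by (P1), and $\lambda^*(v)=a^{-L(t_B-2\varepsilon)}$. We check that

$$
\lambda(v)\ge a^{-L(c_B+\varepsilon)-o(L)}.
$$

If $c_B=H(Y_B)-b$, this follows from (6) and the second term of (7). If not, we are in the heavy case, $|B|=1$ and $c_B=\gamma$. As the strand is good, $y$ is covered or lies in $\Gamma$. The first or the last term of (7) then gives the bound.

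Since $c_B\ge t_B$, we obtain $\lambda^+(v)/\lambda(v)\le a^{L(c_B-t_B+3\varepsilon)+o(L)}$. Multiply over the at most $K$ pieces of $e$, and use (5) and $K\varepsilon=\delta$. ∎

**Proof of Claim 5.** All probabilities here are conditional on $w$ and $S_0$.

Fix $e$ with $p_i(e)>0$. Write each $\mathbf m(v)$ as its background count plus $\sum_j\mathbf 1\{v\in e_j\}$, and expand $\prod_{v\in e}\mathbf m(v)$. A term of the expansion assigns a subset $e^0\subseteq e$ to the background. It partitions the rest of $e$ into sets $e^1,\dots,e^k$, which it assigns to distinct strands. By independence, its expectation is the product of $\prod_{v\in e^0}\Lambda(v)$ and the probabilities that each $e^l$ is emitted by its assigned strand.

Let $v'=((P,q),J,y)$ be obtained by merging $e^l$. Strand $j$ can emit $e^l$ only if $P_{x_j}=P$, its profile is $q$, its reads are typical, and they equal $y$ on $J$. Hence, by (P2),

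$$
\sum_j\Pr(e^l\subseteq e_j)\le\kappa(v')\le\prod_{v\in e^l}\lambda^*(v).
$$

There are at most $(K+1)^K$ choices of $e^0$ and the partition, and $\Lambda,\lambda^*\le\lambda^+$. Therefore

$$
\mathbb E\prod_{v\in e}\mathbf m(v)\le(K+1)^K\prod_{v\in e}\lambda^+(v).
$$

Averaging over $e\sim p_i$ proves the first assertion.

For the second assertion, let $m'$ denote the count function of a choice of emitted sets $(e_i)$. Then

$$
\Pr(\mathbf m=m)=\sum_{(e_i):\,m'\le m}\mathrm{Poi}_\Lambda(m-m')\prod_ip_i(e_i).
$$

We use $\Lambda\le\lambda$, the estimate (8), and $n!/(n-k)!\le n^k$. They give

$$
\mathrm{Poi}_\Lambda(m-m')\le\exp(O(M))\,\mathrm{Poi}_\lambda(m)\prod_i\prod_{v\in e_i}\frac{m(v)}{\lambda(v)} .
$$

After we drop the constraint $m'\le m$, the sum over $(e_i)$ factors over the strands. Claim 4 bounds the factor of a small strand $i$ by $a^{L(F(\tau_i)+4\delta)}\xi_i(m)$. The other factors equal $1$. ∎

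## V. Achievability Bound

We use random codewords. As in [1] and [5], the decoder counts strands that are jointly typical with tuples of reads. Our decoder does not cluster the reads. It guesses the heavily sampled molecules, discards the reads that lie where their background is dense, and considers all tuples of the remaining reads. The background is controlled by a fractional moment, as in Gallager's method [13].

### A. Proof of the achievability bound

Fix $P$, and write $\gamma=\gamma_\alpha(P)$ and $F(q)=F_\alpha(P,q)$. For nonempty $B\subseteq\Omega$, define

$$
c(B)=\begin{cases}\gamma&\text{if }|B|=1,\\H(Y_B)-b&\text{if }|B|\ge2.\end{cases}
$$

In both cases $c(B)\le H(Y_B)-b$. The first claim selects the reads that the decoder should use. It rests on a minimization over partitions of the kind used in info-clustering [8].

**Claim 6.** For every profile $q$ there is a set $A_q\subseteq\Omega$ such that every partition $\Pi$ of $A_q$ satisfies

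$$
\sum_{B\in\Pi}c(B)-H(Y_{A_q}|X)\ge F(q).
$$

Fix $\delta\in(0,1)$, choose $K$ as in Section IV, and put $\eta=\delta/K$. Let $\mathcal Q$ be the finite set of small profiles with $F(q)>0$. Since $\phi_s(P)$ is continuous in $s$, we can fix $s\in(0,\alpha)$ with $\phi_s(P)>\gamma-\eta/4$.

Let $q\in\mathcal Q$ and $A=A_q$. Call $(x,y_A)$ *jointly typical* if its joint type is within $\varepsilon$ of the law of $(X,Y_A)$ in each entry, and vanishes wherever that law does. For small enough $\varepsilon>0$ and large $L$, the method of types [14, Ch. 11] gives the following.

- **(T1)** Each $x$ is jointly typical with at most $a^{L(H(Y_A|X)+\eta)}$ tuples $y_A$.
- **(T2)** For such a tuple and any $B\subseteq A$, every i.i.d. source produces $y_B$ with probability at most $a^{-L(H(Y_B)-\eta)}$.
- **(T3)** For such a tuple and any $r\in A$, we have $\sum_zP_Z^L(z)W(y_r|z)^s\le a^{-L(b+s(\gamma-\eta/2))}$.

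Draw all strands of all codewords independently from $P^L$. Call a transmitted strand *oversampled* if it has more than $L$ reads. In this section, put

$$
\Lambda(y)=\sum_{i\text{ oversampled}}\ \sum_{j\le Q_{1,i}}Q_{2,i,j}\,W(y|Z_{i,j}),\qquad\theta=a^{-L(\gamma-\eta)} .
$$

The expected number of molecules in this sum is $M\,\mathbb E[Q_{1,1}\mathbf 1\{|\Omega|>L\}]$, where $\Omega$ refers to strand $1$. It is $o(M)$ because $\mathbb EQ_{\rm syn}<\infty$. By Markov's inequality, the probability that some molecule has more than $M^{2/s}$ reads is at most $\mathbb EQ_{\rm syn}\,\mathbb EQ_{\rm seq}^s/M$.

So, with probability $1-o(1)$, the function $\Lambda$ is specified by $o(M)$ pairs, each consisting of a molecule and an integer at most $M^{2/s}$. Such functions form a fixed family $\mathcal D$ of size $a^{o(ML)}$.

For $\Lambda'\in\mathcal D$ and $q\in\mathcal Q$, the decoder forms a list $\mathcal L_q(\Lambda')\subseteq\Sigma^L$. A string $x$ belongs to this list if the output contains reads $(y_r)_{r\in A_q}$, at distinct output positions, such that $(x,y_{A_q})$ is jointly typical and $\Lambda'(y_r)\le\theta$ for all $r$. The same definition applies to $\Lambda$. Call $\Lambda'$ *admissible* if

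$$
P^L\big(\mathcal L_q(\Lambda')\big)\le a^{-L(F(q)-3\delta)}\qquad\text{for all }q\in\mathcal Q. \tag{10}
$$

Put $n_q=\lceil(1-\delta)M\Pr(\mathbf Q=q)\rceil$. The decoder *accepts* a message if there are an admissible $\Lambda'\in\mathcal D$ and disjoint sets $\mathcal I_q\subseteq[M]$ of sizes $n_q$ such that, for all $q\in\mathcal Q$, the strands of that message indexed by $\mathcal I_q$ lie in $\mathcal L_q(\Lambda')$. It succeeds if the transmitted message is the only one accepted.

**Claim 7.** With probability $1-o(1)$, the function $\Lambda$ satisfies (10).

**Claim 8.** With probability $1-o(1)$, for every $q\in\mathcal Q$, at least $n_q$ transmitted strands have profile $q$ and lie in $\mathcal L_q(\Lambda)$.

These claims show that the transmitted message is accepted with probability $1-o(1)$.

Every other codeword is independent of the output. By (10) and a union bound over $\Lambda'$ and the sets $\mathcal I_q$, it is accepted with probability at most

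$$
|\mathcal D|\,(|\mathcal Q|+1)^M\prod_{q\in\mathcal Q}a^{-Ln_q(F(q)-3\delta)}\le a^{-ML(\mathbb EF(\mathbf Q)-5\delta)+o(ML)} .
$$

Here we used $0\le F\le1$ and the fact that $\mathbf Q$ is small with probability at least $1-\delta$. A union bound over the messages shows that every rate below $\mathbb EF(\mathbf Q)-5\delta$ is achievable. Letting $\delta\to0$ proves Theorem 2. ∎

### B. Proofs of intermediate claims

**Proof of Claim 6.** Let $\Pi^*$ minimize $\sum_Bc(B)$ over the partitions of $\Omega$, and let it have the fewest parts among the minimizers. We first show that each part of size at least two is a union of sets $\Omega_j$.

Suppose not. Then there are reads $r\in B$ and $r'\in B'$ of the same molecule, where $B\ne B'$ are parts and $|B|\ge2$. Splitting $r$ from $B$ cannot lower the cost, so

$$
H(Y_B)-b\le c(B\setminus\{r\})+\gamma\le H(Y_{B\setminus\{r\}})-b+\gamma .
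$$

Exchanging $r$ and $r'$ preserves the joint law. Hence

$$
H(Y_{r'}|Y_B)\le H(Y_{r'}|Y_{B\setminus\{r\}})=H(Y_r|Y_{B\setminus\{r\}})\le\gamma .
$$

Now merge $B$ and $B'$. If $B'=\{r'\}$, the cost changes by $H(Y_{r'}|Y_B)-\gamma\le0$. If $|B'|\ge2$, it changes by

$$
b-I(Y_B;Y_{B'})\le b-H(Y)+H(Y_{r'}|Y_B)\le b-H(Y)+\gamma\le0 .
$$

Both conclusions contradict the choice of $\Pi^*$.

Thus $\Pi^*$ defines a grouping $(D,\mathcal G)$. Its parts of size at least two are the sets $\Omega_G$, and $D$ consists of the molecules whose reads are singleton parts.

Let $A_q$ be the union of those sets $\Omega_G$ and $\Omega_j$, $j\in D$, whose terms in (3) are positive. This is a union of parts of $\Pi^*$. Those parts form a cheapest partition of $A_q$, since otherwise $\Pi^*$ could be improved. By the conditional independence of the molecules, their total cost minus $H(Y_{A_q}|X)$ equals the value of $(D,\mathcal G)$ in (3). That value is at least $F(q)$. ∎

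**Proof of Claim 7.** Condition on all profiles and on the molecules of the oversampled strands. This fixes $\Lambda$.

Fix $q\in\mathcal Q$ and $x\in\Sigma^L$, and write $A=A_q$. Let $y_A$ be jointly typical with $x$, with $\Lambda(y_r)\le\theta$ for all $r$. If $y_A$ occurs at distinct output positions, then some subset $A_0\subseteq A$ comes from oversampled strands. The remaining positions are partitioned according to their strand of origin.

The reads of oversampled strands are conditionally independent. So the expected number of occurrences of $y_{A_0}$ among them is at most

$$
\prod_{r\in A_0}\Lambda(y_r)\le\theta^{|A_0|}=\prod_{r\in A_0}a^{-L(c(\{r\})-\eta)} .
$$

The other strands remain independent, with law $P^L$. For a part $B$, there are at most $ML^{|B|}$ ways to choose such a strand and $|B|$ of its reads. Each chosen tuple is an i.i.d. sequence of length $L$. By (T2), the part contributes a factor of at most

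$$
ML^{|B|}a^{-L(H(Y_B)-\eta)}\le L^{|B|}a^{-L(c(B)-\eta)} .
$$

There are at most $(K+1)^K$ choices of $A_0$ and the partition. Each choice defines a partition of $A$ in which the elements of $A_0$ are singletons. By Claim 6, the tuple $y_A$ therefore occurs with probability at most

$$
(K+1)^KL^K\,a^{-L(F(q)+H(Y_A|X)-K\eta)} .
$$

Summing over $y_A$ and using (T1) gives

$$
\Pr\big(x\in\mathcal L_q(\Lambda)\big)\le a^{-L(F(q)-2\delta)+o(L)} .
$$

Average over $x\sim P^L$ and apply Markov's inequality. A union bound over the finite set $\mathcal Q$ completes the proof. ∎

**Proof of Claim 8.** Condition on $\mathbf Q_i=q\in\mathcal Q$. For $L>K$, strand $i$ is not oversampled, so its content and reads are independent of $\Lambda$. With probability $1-o(1)$, its content is jointly typical with its reads in $A_q$.

Fix one such read $y$. The function $t\mapsto t^s$ is subadditive, so (T3) gives

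$$
\mathbb E\,\Lambda(y)^s\le M\,\mathbb EQ_{\rm syn}\,\mathbb EQ_{\rm seq}^s\sum_zP_Z^L(z)W(y|z)^s=O\big(a^{-sL(\gamma-\eta/2)}\big).
$$

By Markov's inequality, $\Pr(\Lambda(y)>\theta)=O(a^{-s\eta L/2})$. Hence strand $i$ lies in $\mathcal L_q(\Lambda)$ with probability $1-o(1)$.

A second use of Markov's inequality shows that, with probability $1-o(1)$, only $o(M)$ strands of profile $q$ miss the list. The law of large numbers for the profiles finishes the proof. ∎

## VI. The Capacity for Binary Symmetric Errors

In this section $X$ is uniform, $p=p_{\rm eff}$, $\gamma=\gamma_\alpha(P_{\rm u})$ and $F(q)=F_\alpha(P_{\rm u},q)$. Theorem 3 gives $C=\mathbb EF(\mathbf Q)$.

**Proof of Corollary 1.** Two read letters from different molecules of a strand have mutual information

$$
I_\times=1-h\big(2p(1-p)\big).
$$

Two read letters from the same molecule have mutual information $1-h(2p_{\rm seq}(1-p_{\rm seq}))\ge I_\times$.

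Assume (4). Then $I_\times\ge b$, and $\gamma=1-b$ by (2). Take a profile with $\Omega\ne\emptyset$ and any grouping, and let $\Pi$ be its partition into blocks, as in Section IV. Dropping the positive parts in (3) shows that the grouping has value at least

$$
\sum_{B\in\Pi}\big(H(Y_B)-b\big)-H(Y_\Omega|X).
$$

The chain rule gives $\sum_BH(Y_B)-H(Y_\Omega)\ge(|\Pi|-1)I_\times\ge(|\Pi|-1)b$. So the value is at least $I(X;Y_\Omega)-b$. A single group attains this bound, because $I(X;Y_\Omega)\ge1-h(p)\ge I_\times\ge b$. Hence $C=C_0$.

For the converse, the assumption $h(p)<1-b$ gives $F(q)\le I(X;Y_\Omega)-b$ whenever $\Omega\neq\emptyset$. It suffices to find one profile of positive probability for which this inequality is strict.

Suppose $h_\alpha>1-b$. Since $h_1\le h(p)<1-b$, we have $\alpha<1$, and so $\gamma<1-b$. The profile with one molecule and one read then satisfies

$$
F\le[\gamma-h(p)]^+<1-h(p)-b .
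$$

Suppose instead that $I_\times<b$. Take two molecules with one read each, and put them in separate groups. This gives

$$
F\le2(1-h(p)-b)=I(X;Y_\Omega)-b+(I_\times-b)<I(X;Y_\Omega)-b .
$$

In either case $C<C_0$. ∎

**Proof of Corollary 2.** Let $Y_1,\dots,Y_k$ be read letters of one molecule. We have $F(q)>0$ if and only if some molecule of $q$, with $k\ge1$ reads, satisfies

$$
I(X;Y_1,\dots,Y_k)>b\qquad\text{and}\qquad\tfrac1kH(Y_1,\dots,Y_k|X)<\gamma. \tag{11}
$$

Indeed, such a molecule makes a term of (3) positive, whether it is placed in $D$ or in a group. If there is no such molecule, then each molecule can be placed in $D$ or in a group of its own so that its term vanishes.

For every $k$,

$$
I(X;Y_1,\dots,Y_k)\le1-h(p_{\rm syn}),\qquad h(p_{\rm seq})\le\tfrac1kH(Y_1,\dots,Y_k|X)\le h(p_{\rm seq})+\tfrac1k .
$$

So (11) implies $h(p_{\rm syn})<1-b$ and $h(p_{\rm seq})<\gamma$.

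Conversely, these two inequalities force $p_{\rm seq}<1/2$. The mutual information then tends to $1-h(p_{\rm syn})$ as $k\to\infty$, and (11) holds for all large $k$. Some such $k$ has positive probability, since $Q_{\rm seq}$ has unbounded support.

Finally, $h(p_{\rm seq})<\gamma$ means that both $h(p_{\rm seq})<1-b$ and $\alpha h(p_{\rm seq})+(1-\alpha)h_\alpha<1-b$. The second of these implies the first, because $h_\alpha\ge h(p_{\rm seq})$. ∎
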